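# Distribution-Free Sketching for Deep ReLU Nets of Fixed Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching fixes the hidden layers of a network in advance and fits the output layer by least squares. Wang, Lin, Meng and Cao proved that a sketch of logarithmic depth learns Sobolev functions at the minimax rate, up to a logarithm, when the inputs have a bounded density. We remove the density assumption, the growth of the depth and the logarithm. In every dimension $d\ge2$ and for every fixed number $L\ge2$ of hidden layers, we prove that the best sketch of width $N$ approximates the unit ball of $H^s$, $s>d/2$, in the uniform norm with error of exact order $N^{-\min\{s/d,\,2L,\,L(s-d/2)\}}$. One construction attains this order for all $s$. Consequently, truncated least squares on a sketch of width $|D|^{d/(2s+d)}$, where $|D|$ is the sample size, attains the minimax rate uniformly over all input distributions whenever $\frac{Ld^2}{2(Ld-1)}\le s\le 2dL$. Outside this range no sketch of that depth and width does so.

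## I. Introduction

Learning rates for deep ReLU nets are usually proved for a global minimizer of a non-convex empirical risk. For Hölder targets this theory is now sharp, with no logarithmic loss [6], but it does not say how to find the minimizer. Sketching avoids the question. Its hidden layers are built before any data arrive, so training is a linear problem.

For one hidden layer of width $N$, Petrushev [2] and Liu, Mao and Xu [3] obtained the $L^2$ rate $N^{-s/d}$ on the Sobolev space $H^s$ for $s\le(d+3)/2$. Quasi-uniform hidden parameters saturate at this smoothness [4], [5]. Wang, Lin, Meng and Cao [1] passed the threshold by assembling the features from deep components. For $s>(d-1)/2$, their sketch has $N$ features, depth $O(\log N)$ and $L^2$ error $O(N^{-s/d})$. Their main theorem [1, Theorem 2] bounds the generalization error by $C|D|^{-2s/(2s+d)}\log|D|$, provided that the input distribution has finite distortion, that is, a bounded density.

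### A. Fixed features against an unknown input distribution

The density assumption excludes clustered, discrete and manifold-supported inputs. It is hard to remove because the features are chosen first, and the distribution may then concentrate where they are least accurate. A distribution-free theory therefore calls for approximation of $H^s$ in the uniform norm. In this norm, piecewise polynomials on $N$ equal cubes give only $N^{-s/d+1/2}$, since they miss a bump inside one cube.

Linear spaces of dimension $N$ with uniform error $N^{-s/d}$ do exist, by the work of Kashin and of Garnaev and Gluskin [8], [9], combined with Maiorov's discretization [10]. Their basis functions are random combinations of far more than $N$ bumps. We ask whether $O(N)$ neurons can produce such a space, and how many layers this takes.

### B. Motivations and road-map

Three observations guide the construction.

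- **Separate components versus shared components.** The wavelets of one level are pieces of a few periodic functions. These can be computed once, so that each feature needs new neurons only in the last layer.
- **Independent signs versus product signs.** A neuron budget of $O(N)$ does not readily accommodate an independent sign for every feature and every bump. Signs that factor over the coordinates are cheap, and they give the same width estimate.
- **Resolving a scale versus lifting it.** The finest relevant scale is $N^{-L}$, which the first $L-1$ layers cannot resolve. They can, however, fold the domain into a space of higher dimension, where one more layer suffices.

The scheme has three steps.

**Step 1. Components.** We construct components for polynomials, sign changes, masked wavelet sums and lifting.

**Step 2. Multilevel basis.** We use Hadamard masks at low levels, random masks at middle levels, and random ridge functions of the lifted input at high levels.

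**Step 3. Least squares.** We fit the output layer and truncate.

### C. Main contributions

- **Methodology.** We realize spaces with Kashin's approximation order as the span of the last hidden layer of a net with $O(N)$ neurons. The net does not depend on $s$.
- **Approximation.** Theorem 1 gives the exact order of the best sketch at every depth $L\ge2$, including the critical values of $s$. In the uniform norm, depth is needed for low smoothness as well as for high smoothness.
- **Generalization.** Theorems 2 and 3 give the exact minimax rate with no assumption on the input distribution, and identify the range of $s$ in which this is possible. Under the density assumption of [1], depth $\max\{2,\lceil s/(2d)\rceil\}$ suffices for every $s>0$.

The statistical rate itself is known for kernel methods, whose basis depends on the data [11]. The removal of the logarithm rests on an oracle inequality of Mourtada, Vaškevičius and Zhivotovskiy [12], which would apply to [1] as well. Our contribution is Theorem 1 and its consequences. We do not treat $L=1$, and we report no experiments.

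Section II constructs the components and Section III assembles the sketch. Section IV states the theorems, and Section V contains all proofs.

## II. Construction of Deep Net Components

### A. Sketches and the learning framework

Throughout, $d\ge2$, $L\ge2$, $\mathbb B=\{x\in\mathbb R^d:|x|\le1/2\}$ and $\sigma(t)=\max\{t,0\}$. Let $U^s$ be the set of restrictions to $\mathbb B$ of the unit ball of $H^s(\mathbb R^d)$. For $s>d/2$ we use continuous representatives. Put
$$\operatorname{dist}_p(U,V)=\sup_{f\in U}\inf_{g\in V}\|f-g\|_{L^p(\mathbb B)}.$$
Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, $L$ and, where they occur, on $s$, $M$, $\Gamma$ and an auxiliary dimension $n$.

**Definition 1.** Let $V_0$ be the space of affine functions. For $\ell\ge1$, let $V_\ell$ be spanned by $1$ and at most $N$ functions $\sigma(g)$ with $g\in V_{\ell-1}$. We call $V_\ell$ an *$(\ell,N)$-sketch*.

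Thus a sketch is the space of outputs of a net with $\ell$ fixed hidden layers of width at most $N$. Three facts will be used freely:

- Widths add when sketches of equal depth are added.
- Two neurons carry a function to the next layer.
- All continuous piecewise linear functions of a given $g\in V_\ell$ with $k$ prescribed knots cost $k+2$ neurons in layer $\ell+1$.

The sample $D=\{(x_i,y_i)\}$ is drawn independently from a distribution $\rho$ on $\mathbb B\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$ and consider two classes.

- For $s>d/2$, $\mathcal M_s$ consists of all $\rho$ with $f_\rho\in U^s$.
- For $s>0$ and $\Gamma\ge1$, $\mathcal M_s^\Gamma$ consists of all $\rho$ with $f_\rho\in U^s$ whose marginal is at most $\Gamma$ times the uniform distribution. This is the setting of [1].

**Definition 2.** An estimator $f_D$ is *rate-optimal* on a class $\mathcal M$ if $\sup_{\rho\in\mathcal M}\mathbf E\|f_D-f_\rho\|_\rho^2$ is within a constant factor of its infimum over all estimators.

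Table I compares the closest results.

**Table I.** Optimal-order approximation by ReLU nets.

| Reference | Hidden weights | Hidden layers | Targets | Norm |
|---|---|---|---|---|
| [2], [3] | fixed | $1$ | $H^s$, $s\le(d+3)/2$ | $L^2$ |
| [1] | fixed | $O(\log N)$ | $H^s$, $s>(d-1)/2$ | $L^2$ |
| [6] | trained | at least $C(s,d)$ | Hölder | uniform |
| Theorem 1 | fixed | any $L\ge2$ | $H^s$, $0<s\le2dL$ | $L^2$ |
| Theorem 1 | fixed | any $L\ge2$ | $H^s$, $\frac{Ld^2}{2(Ld-1)}\le s\le2dL$ | uniform |

### B. Four components

Yarotsky's square-component [13] exploits the self-similarity of the interpolation error of $t^2$; see [15] for wide versions. The next proposition is an exact identity of this kind for all polynomials.

**Proposition 1 (polynomial-component).** *Let $Q$ be a polynomial on $[-1,1]^n$ and let $v\ge1$. There is a $(1,Cv)$-sketch containing a function $g$ and the coordinates of a map $Y:[-1,1]^n\to[-1,1]^{n'}$ such that*
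$$Q=g+v^{-2}\,\tilde Q\circ Y$$
*for a polynomial $\tilde Q$. Here $C$, $n'$, and the degree and coefficients of $\tilde Q$ are bounded in terms of $n$ and of bounds for the degree and coefficients of $Q$.*

The second component multiplies a large number by signs. It remains accurate while the signs are changing, provided that the number is then small.

**Proposition 2 (gate-component).** *For $w\in\mathbb N$ and $A>0$, there is a function $G$ in a $(1,Cw)$-sketch on $\mathbb R^{d+1}$ such that*
$$|G(b,t)-t\,b_1\cdots b_d|\le Cw^{-2}$$
*both on $[-1,1]^{d+1}$ and on $\{\pm1\}^d\times[-A,A]$. The constant does not depend on $A$.*

Put $\varrho=20dL^2$. Fix a compactly supported orthonormal scaling function $\psi^0$ and wavelet $\psi^1$ of class $C^\varrho$ [23]. After integer shifts, both are supported in $[1,P-1]$ for an integer $P\ge4$. A *bump* is one of the functions
$$\phi^e(\xi)=\prod_{l=1}^d\psi^{e_l}(P\xi_l),\qquad e\in\{0,1\}^d.$$
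It is supported in $[1/P,1-1/P]^d$. For a bump $\phi$, an integer $T\ge1$ and an array $c$ indexed by $\mathcal I_T=\{-T,\dots,T-1\}^d$, write
$$\phi_c(\xi)=\sum_{q\in\mathcal I_T}c_q\,\phi(\xi-q).$$
A *mask* is an array of the form $X_q=X^1_{q_1}\cdots X^d_{q_d}$ with all $X^l_i\in\{\pm1\}$.

**Proposition 3 (mask-component).** *Let $T,v,w\in\mathbb N$ satisfy $w\le v$ and $T\le v^{3/4}$. For any bump $\phi$ and any set of $k$ masks, there is an $(L,C(v+kw))$-sketch that contains, for each of these masks $X$, a function $g_X$ with*
$$|g_X-\phi_X|\le CT^2v^{-2(L-1)}w^{-2}\quad\text{on }[-T,T]^d.$$

The last component uses compositions of tent maps, as in [14]. Put $I=15L^2+2$ and $n_0=2Id$, so that $n_0/2+2\le\varrho$.

**Proposition 4 (lifting-component).** *Let $r$ be a positive multiple of $4$ with $r^I\ge4T$. There is a map $Z:[-T,T]^d\to[0,r]^{n_0}$, with coordinates in an $(L-1,\,C(1+T/r)^{1/(L-1)})$-sketch, such that every $\phi_c$ can be written on $[-T,T]^d$ as*
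$$\phi_c=F\circ Z,\qquad \|F\|_{H^{n_0/2+2}(\mathbb R^{n_0})}\le C\|c\|_2.$$

## III. Multilevel Sketching for Deep ReLU Nets

### A. Construction of the sketching basis

The basis uses two kinds of random choices. A *random mask* has independent uniform signs $X^l_i$. Matrices with such rows were studied by Rudelson [17]. The following form of the Garnaev–Gluskin inequality is an application of the small-ball method, in the manner of Lecué and Mendelson [18].

**Proposition 5.** *Let $m=(2T)^d$ and $1\le k\le m$. With probability at least $1/2$, a set $\mathcal X$ of $k$ independent random masks satisfies*
$$\|u\|_2\le C\max_{X\in\mathcal X}|\langle X,u\rangle|+C\sqrt{\frac{\log(em/k)}{k}}\,\|u\|_1\quad\text{for all }u\in\mathbb R^{\mathcal I_T}.\tag{1}$$

Next let $B(t)=\sigma(1-|t|)$. For integers $n\ge1$ and $K\ge2$, put $\Lambda=A_nK^{n^2+2}$, where $A_n$ is a sufficiently large integer. A *random ridge parameter* $(\omega,\theta)$ is generated as follows. Draw $\bar\omega$ uniformly from $[-1,1]^n$ and round its coordinates down to get $\omega\in\Lambda^{-1}\mathbb Z^n$. Independently, draw $\theta$ uniformly from $[0,1]$. We write $\|\nu\|$ for the total variation of a signed measure.

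**Proposition 6.** *With probability at least $1/2$, $K$ independent random ridge parameters $(\omega_k,\theta_k)$ have the following property. If a signed measure $\nu$ on $\mathbb R^n$ with $\|\nu\|\le1$ annihilates $B(\omega_k\cdot z+\theta_k-i)$ for all $k\le K$ and $i\in\mathbb Z$, then*
$$\Big|\int F\,d\nu\Big|\le CK^{-1/2}(\log K)^{3/2}\,\|F\|_{H^{n/2+2}(\mathbb R^n)}\quad\text{for all }F\in H^{n/2+2}(\mathbb R^n).\tag{2}$$

The bound does not depend on the size of the support of $\nu$. This keeps logarithms out of Theorem 1.

We now define the basis. Let $W$ be a large integer and let $J$ be the largest integer with $2^{Jd}\le W$. Put
$$T_j=2^{j+1},\qquad m_j=(2T_j)^d,\qquad v_j=\lceil W/(j+1)^2\rceil.$$
For $a\in\{0,\dots,P-1\}^d$, the affine map $\xi_{j,a}(x)=(2^jx-a)/P$ sends $\mathbb B$ into $[-T_j,T_j]^d$. For every such $a$ and every bump, we include the following components, composed with $\xi_{j,a}$.

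- **Low levels, $0\le j\le J$.** Use Proposition 3 with $T_j$, $v_j$ and $w_j=\lceil v_j2^{-jd}\rceil$. The masks are the $m_j$ tensor products of rows of a Hadamard matrix of order $2T_j$.
- **Middle levels, $j>J$ and $2^j\le W^{2/3}$.** Use Proposition 3 with $T_j$, $v_j$, $w=1$ and $k_j=\lceil W/(j-J)^3\rceil$ masks satisfying (1).
- **High levels, $W^{2/3}<2^j\le W^L$.** Put
$$R_j=W^L2^{-j},\quad \alpha=\frac1{L-0.55},\quad\beta=\frac1{L-0.6},\quad K_j=\lceil2R_j^\alpha\rceil,\quad r_j=4\lceil WR_j^{-\beta}\rceil.$$
Take $Z$ from Proposition 4 with $T_j$ and $r_j$, and take $K_j$ ridge parameters in dimension $n_0$ satisfying (2). In layer $L$, include $B(\omega_k\cdot Z+\theta_k-i)$ for $k\le K_j$ and $|i|\le n_0r_j+2$.

Lemma 1 below shows that for $W\ge W_0$ this defines an $(L,C_0W)$-sketch. Let $\mathcal H_{L,N}$ be this sketch with $W=\lfloor N/C_0\rfloor$. If $\lfloor N/C_0\rfloor<W_0$, let it be the space of constants.

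Conditions (1) and (2) need not be verified. For $\lambda\in\mathbb N$, pool $\lambda+j-J$ independent draws at each middle level and $\lambda+\lceil\log_2R_j\rceil$ draws at each high level. The count in Lemma 1 then gives width $O(\lambda W)$. With probability at least $1-3\cdot2^{-\lambda}$, every level contains a successful draw.

### B. The sketching algorithm

Let $\pi_M$ denote truncation to $[-M,M]$.

**Algorithm 1.**

1. *Off-line.* Build the hidden layers of $\mathcal H_{L,N}$.
2. *On-line.* Compute the minimum-norm least squares coefficients of the data with respect to the constant and the neurons of layer $L$. Let $f^*_{D,N}\in\mathcal H_{L,N}$ be the fitted function.
3. *Output.* Return $f_{D,N}=\pi_Mf^*_{D,N}$.

Unlike the sparse net of [1], ours may have of order $N^2$ nonzero fixed weights, and we do not bound their magnitudes. Evaluating it costs $O(N^2)$ operations per sample, which is also the cost of forming the normal equations. The on-line step therefore takes $O(|D|N^2+N^3)$ arithmetic operations.

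## IV. Theoretical Behaviors

### A. Expressivity of the sketching basis

**Theorem 1.** *Let $d\ge2$, $L\ge2$ and $N\in\mathbb N$, and let $V$ range over all $(L,N)$-sketches. For every $s>d/2$,*
$$\operatorname{dist}_\infty(U^s,\mathcal H_{L,N})\asymp\inf_V\operatorname{dist}_\infty(U^s,V)\asymp N^{-\min\{s/d,\;2L,\;L(s-d/2)\}}.\tag{3}$$
*For every $s>0$,*
$$\operatorname{dist}_2(U^s,\mathcal H_{L,N})\asymp\inf_V\operatorname{dist}_2(U^s,V)\asymp N^{-\min\{s/d,\;2L\}}.\tag{4}$$

The exponent $s/d$ limits every linear space of dimension $N+1$. The exponent $2L$ is the familiar limit from counting linear pieces [13], [16], [7]. The third exponent arises because the pieces are fixed in advance, so a narrow bump can be placed inside one of them.

Put
$$s_L=\frac{Ld^2}{2(Ld-1)}=\frac d2+\frac{d}{2(Ld-1)}.$$
By (3), sketches of depth $L$ attain the order $N^{-s/d}$ in the uniform norm exactly when $s_L\le s\le2dL$. These intervals exhaust $(d/2,\infty)$ as $L$ grows. For example, when $d=3$, two hidden layers cover $9/5\le s\le12$.

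### B. Generalization error of the sketching algorithm

**Theorem 2.** *Let $d\ge2$, $L\ge2$ and $N\asymp|D|^{d/(2s+d)}$. Suppose that either*

*(i) $\mathcal M=\mathcal M_s$ and $s_L\le s\le2dL$, or*

*(ii) $\mathcal M=\mathcal M_s^\Gamma$ and $0<s\le2dL$.*

*Then $f_{D,N}$ is rate-optimal on $\mathcal M$, and*
$$\sup_{\rho\in\mathcal M}\mathbf E\|f_{D,N}-f_\rho\|_\rho^2\asymp|D|^{-\frac{2s}{2s+d}}.\tag{5}$$
*Both ranges are sharp. For any fixed $(L,N)$-sketch $V$, every estimator with values in $V\cup\pi_MV$ has worst-case risk at least $cN^{-4L}$ on both classes, and at least $cN^{-L(2s-d)}$ on $\mathcal M_s$. Outside the stated ranges, this exceeds (5) by a positive power of $|D|$.*

Since the basis does not depend on $s$, only the width has to be tuned. Split $D$ into halves $D_1$ and $D_2$. Among the estimators $f_{D_1,N}$ with $N\in\{1,2,4,\dots\}$ and $N\le|D|$, let $\hat f_D$ have the smallest empirical risk on $D_2$.

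**Theorem 3.** *The estimator $\hat f_D$, which uses neither $s$ nor $\Gamma$, satisfies (5) in all the cases (i) and (ii) of Theorem 2.*

## V. Proofs

### A. The components

For $h>0$, let $\mathcal L_h$ denote piecewise linear interpolation on $h\mathbb Z$. For $i\in\mathbb Z/3\mathbb Z$, let $\chi_i$ be the piecewise linear function on this grid with $\chi_i(kh)=1$ if $k\equiv i$ and $\chi_i(kh)=0$ otherwise. At $t=(k+u)h$ with $u\in[0,1]$, we have $\chi_k=1-u$, $\chi_{k+1}=u$ and $\chi_{k+2}=0$. Hence, for every function $p$,
$$u(1-u)\,p(u)=\sum_{i}\chi_i(t)\,\chi_{i+1}(t)\,p(\chi_{i+1}(t)).\tag{6}$$

**Proof of Proposition 1.** Powers of linear forms span the polynomials. Thus $Q(x)=\sum_aq_a(a\cdot x)$, where $a$ runs over a fixed finite set of vectors with $\|a\|_1=1$, and the univariate polynomials $q_a$ depend linearly on $Q$. Put $h=1/v$ and $t=a\cdot x=(k+u)h$. Newton's formula gives
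$$q_a(t)-\mathcal L_hq_a(t)=-h^2u(1-u)\,q_a[\,t-hu,\;t+h(1-u),\;t\,].$$
The divided difference is a polynomial in $(t,u)$ of bounded degree with bounded coefficients. By (6), the right side is $h^2$ times such a polynomial in $(t,\chi_0(t),\chi_1(t),\chi_2(t))$. Take $g=\sum_a\mathcal L_hq_a(a\cdot x)$, and let $Y$ list these four functions for all $a$. Each has $O(v)$ knots in $[-1,1]$. ∎

**Proof of Proposition 2.** For $\varepsilon\in\{\pm1\}^d$ write $[\varepsilon]=\varepsilon_1\cdots\varepsilon_d$. Expanding the power gives the polarization identity
$$\sum_\varepsilon[\varepsilon]\,(t+\varepsilon\cdot b)^{d+1}=2^d(d+1)!\;t\,b_1\cdots b_d.$$
Let $\varphi$ be the piecewise linear interpolant of $t^{d+1}/(2^d(d+1)!)$ with mesh $1/w$ on $[-d-1,d+1]$, extended by constants. Then $G_0(b,t)=\sum_\varepsilon[\varepsilon]\varphi(t+\varepsilon\cdot b)$ has the required accuracy on $[-1,1]^{d+1}$. For $b\in\{\pm1\}^d$, the substitution $\varepsilon_l\mapsto\varepsilon_lb_l$ gives $G_0(b,t)=[b]\,G_0(\mathbf 1,t)$.

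Put $\zeta(t)=t-G_0(\mathbf 1,t)$, so that $|\zeta|\le Cw^{-2}$ on $[-1,1]$. The function $\zeta(t)-\zeta(\pi_1t)$ vanishes on $[-1,1]$ and has $O(w)$ knots. It therefore equals a sum of $O(w)$ terms $c_i\sigma(\epsilon_it-t_i)$ with $\epsilon_i=\pm1$ and $t_i\ge1$. Define
$$G(b,t)=G_0(b,t)+\sum_\varepsilon[\varepsilon]\sum_ic_i\,\sigma\big(\epsilon_it-t_i-A(d-\varepsilon\cdot b)\big).$$
The added terms vanish on $[-1,1]^{d+1}$. If $b\in\{\pm1\}^d$ and $|t|\le A$, only $\varepsilon=b$ contributes, and $G(b,t)=[b]\,(t-\zeta(\pi_1t))$. ∎

**Proof of Proposition 3.** Put $\Psi=\sum_{q\in\mathbb Z^d}\phi(\cdot-q)$, $\delta=T^2v^{-2(L-1)}$ and $\langle\mu\rangle=1+\|\mu\|_1$. Note that $v^{-2L}\le\delta w^{-2}$.

*The first layer.* The Fourier coefficients of $\Psi$ satisfy $|\hat\Psi_\mu|\lesssim\langle\mu\rangle^{-\varrho}$. Since $\varrho\ge d+16L(d+2)$, discarding the frequencies with $\langle\mu\rangle^{d+2}>v^{1/8}$ changes $\Psi$ by $O(v^{-2L})$. For a retained frequency $\mu$, put
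$$t=2\pi\mu\cdot\xi,\qquad v_\mu=v\langle\mu\rangle^{-d-1}\ge1,\qquad h=T\langle\mu\rangle/v_\mu\le v^{-1/8}.$$
The range of $t$ meets $O(v_\mu)$ cells of $h\mathbb Z$. Let $E$ be the interpolant of $e^{\mathrm it}$ on this grid. At $t=(k+u)h$,
$$E(t)=e^{\mathrm it}\,\Theta(u,h),\qquad\Theta(u,h)=(1-u)e^{-\mathrm iuh}+ue^{\mathrm i(1-u)h}.$$
On $[0,1]^2$ we have $\operatorname{Re}\Theta\ge\cos1$. Moreover, $\Theta(u,0)=\Theta(0,h)=\Theta(1,h)=1$ and $\partial_h\Theta(u,0)=0$. The Taylor coefficients of $1/\Theta$ in $h$ are polynomials in $u$, so
$$1/\Theta=1+h^2u(1-u)\,p_h(u)+O(h^{16L}),$$
where the polynomial $p_h$ has bounded degree and coefficients. By (6),
$$e^{\mathrm it}=E+h^2E\sum_i\chi_i\chi_{i+1}\,p_h(\chi_{i+1})+O(v^{-2L}).$$
The five functions $\operatorname{Re}E,\operatorname{Im}E,\chi_0,\chi_1,\chi_2$ take values in $[-1,1]$ and cost $O(v_\mu)$ neurons.

*Layers $2,\dots,L-1$.* Multiply by $\hat\Psi_\mu$ and take real parts. The second term becomes $|\hat\Psi_\mu|h^2$ times a polynomial in these five functions. Apply Proposition 1 with parameter $v_\mu$ to this polynomial and then to the successive remainders, $L-2$ times in all. The final remainder carries the factor
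$$|\hat\Psi_\mu|\,h^2v_\mu^{-2(L-2)}=\delta\,|\hat\Psi_\mu|\,\langle\mu\rangle^{2+2(d+1)(L-1)}\lesssim\delta\,\langle\mu\rangle^{-3(d+1)}.$$
Summing over the retained frequencies gives, on $[-T,T]^d$,
$$\Psi=g+\delta\sum_\mu\langle\mu\rangle^{-3(d+1)}\,Q_\mu\circ Y_\mu+O(v^{-2L}).\tag{7}$$
Here $g$ and the coordinates of all $Y_\mu$ lie in a sketch of depth $L-1$ and width $C\sum_\mu v_\mu\le Cv$. These coordinates take values in $[-1,1]$. The number of variables, the degree and the coefficients of $Q_\mu$ are uniformly bounded.

With $O(T)=O(v)$ further neurons per layer, we also carry all piecewise linear functions of each $\xi_l$ with knots in $(\mathbb Z\pm1/P)\cap[-T,T]$. Nothing so far depends on the masks.

*The last layer.* Given a mask $X$, let $b_l(\xi_l)$ equal $X^l_i$ on $[i+1/P,i+1-1/P]$. Extend it linearly between these intervals and by constants at the two ends. Then $\phi_X=b_1\cdots b_d\,\Psi$ on $[-T,T]^d$.

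Wherever $b\notin\{\pm1\}^d$ we have $\Psi=0$, and then (7) gives $|g|\le C_1\delta$. Apply Proposition 2 with any $A>\max|g|/(C_1\delta)$. The function $C_1\delta\,G(b,g/(C_1\delta))$ then approximates $b_1\cdots b_d\,g$ within $C\delta w^{-2}$ on the whole cube.

Put $w_\mu=w\langle\mu\rangle^{-d-1}$. If $w_\mu\ge1$, approximate the polynomial $b_1\cdots b_d\,Q_\mu(Y_\mu)$ in the variables $(b,Y_\mu)$ by Proposition 1, using $O(w_\mu)$ neurons. Otherwise approximate it by zero. In both cases the error is $O(w_\mu^{-2})$. These terms use $O(w)$ neurons in total, and their contribution to the error is at most
$$C\delta w^{-2}\sum_\mu\langle\mu\rangle^{-(d+1)}\lesssim\delta w^{-2}.$$
Multiplying (7) by $b_1\cdots b_d$ and adding these approximations completes the proof. ∎

**Proof of Proposition 4.** Let $\tau(t)=\operatorname{dist}(t,\mathbb Z)$, and define
$$z(t)=\big(r\,\tau(t/r^i+o)\big)_{1\le i\le I,\ o\in\{0,1/4\}},\qquad Z(\xi)=(z(\xi_1),\dots,z(\xi_d)).$$

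*Size.* Put $p=\lceil(1+T/r)^{1/(L-1)}\rceil$. Since $\tau(p\tau(u))=\tau(pu)$, applying $u\mapsto\tau(pu)$ a total of $L-1$ times to $(t/r^i+o)/p^{L-1}\in[-1,1]$ yields $\tau(t/r^i+o)$. Each application costs $O(p)$ neurons.

*Separation.* Reduction to $u,u'\in[0,1/2]$ shows that $|\tau(u)-\tau(u')|=\min\{\tau(u-u'),\tau(u+u')\}$. Since $\tau(u+u')+\tau(u+u'+1/2)=1/2$, it follows that
$$\sum_{o}|\tau(u+o)-\tau(u'+o)|\ge\tau(u-u').$$
For $t,t'\in[-T,T]$, let $i\in\{1,\dots,I\}$ be the least index with $|t-t'|\le r^i/2$. The two coordinates with this index contribute at least $|t-t'|/r^{i-1}$, which exceeds $1/2$ if $i>1$. Therefore
$$\|z(t)-z(t')\|_1\ge\min\{|t-t'|,\,1/2\}.\tag{8}$$

*Extension.* All knots of $z$ are integers, because $4$ divides $r$. Thus, for an integer $q\in[-T,T-1]$ and $u\in[0,1]$, we have $z(q+u)=A_q(u)$ with $A_q$ affine. Its slopes are at most $1$ in absolute value, and its coordinate with index $(1,0)$ has slope $\pm1$. For $\zeta\in\mathbb R^{2I}$, let $u_q(\zeta)\in\mathbb R$ solve $A_q(u)_{1,0}=\zeta_{1,0}$.

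Fix a smooth $\vartheta$ with $\vartheta(0)=1$ and compact support in $\{\|\zeta\|_1<1/P\}$. For a univariate factor $\varphi$ of the bump, put
$$F_q(\zeta)=\varphi(u_q(\zeta))\;\vartheta\big(\zeta-A_q(u_q(\zeta))\big).$$
Every point of the support of $F_q$ is at $\ell^1$-distance less than $1/P$ from $z([q+1/P,q+1-1/P])$. By (8), these supports are pairwise disjoint, and $F_q(z(t))=0$ for $t\in[-T,T]\setminus[q,q+1]$. On $[q,q+1]$ we have $F_q(z(t))=\varphi(t-q)$.

The supports have bounded diameter, and the derivatives up to order $\varrho$ are bounded uniformly in $q$, $r$ and $T$. Form the tensor products over the $d$ coordinates and sum them with the coefficients $c_q$. The resulting function $F$ satisfies $F\circ Z=\phi_c$, and disjointness gives the norm bound. ∎

### B. The random choices

**Proof of Proposition 5.** A Rademacher sum satisfies $\mathbf E(\sum\varepsilon_ia_i)^4\le3(\sum a_i^2)^2$. Induction on $d$ and Minkowski's inequality give $\mathbf E\langle X,u\rangle^4\le3^d\|u\|_2^4$. Since $\mathbf E\langle X,u\rangle^2=\|u\|_2^2$, Hölder's inequality yields $\mathbf E|\langle X,u\rangle|\ge c_0\|u\|_2$ with $c_0=3^{-d/2}$.

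Denote the masks by $X^{(1)},\dots,X^{(k)}$. For $t>0$, let $\mathcal S=\{u:\|u\|_2\le1,\ \|u\|_1\le t\}$ and
$$\Delta=\sup_{u\in\mathcal S}\Big(\mathbf E|\langle X,u\rangle|-\frac1k\sum_{i}|\langle X^{(i)},u\rangle|\Big)\ge0.$$
Symmetrization and contraction give $\mathbf E\Delta\le2k^{-1/2}\,\mathbf E\sup_{u\in\mathcal S}\langle Y,u\rangle$, where $Y=k^{-1/2}\sum_i\varepsilon_iX^{(i)}$ with independent uniform signs $\varepsilon_i$.

Each coordinate satisfies $\mathbf P(|Y_q|>x)\le2e^{-x^2/2}$, so $\mathbf E(|Y_q|-\lambda)_+^2\le4e^{-\lambda^2/2}$ for $\lambda>0$. Since $\langle Y,u\rangle\le\lambda t+\|(|Y|-\lambda)_+\|_2$ on $\mathcal S$,
$$\mathbf E\Delta\le2k^{-1/2}\big(\lambda t+2\sqrt m\,e^{-\lambda^2/4}\big).$$
Take $\lambda^2=2\log(32^2c_0^{-2}m/k)$ and $t=c_0\sqrt k/(16\lambda)$. Then $\mathbf E\Delta\le c_0/4$, so $\Delta\le c_0/2$ with probability at least $1/2$. On this event, every $u$ satisfies either $\|u\|_2<\|u\|_1/t$ or $\max_i|\langle X^{(i)},u\rangle|\ge c_0\|u\|_2/2$. This proves (1). ∎

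The next proof applies Maurey's empirical method at each of several thresholds. This device comes from margin bounds [19] and from restricted isometry estimates [20], [21]. The kernel of a randomly shifted grid, used in Step 3, appears in [22].

**Proof of Proposition 6.** Put $\mathbf b(z)=(B(\omega\cdot z+\theta-i))_{i\in\mathbb Z}\in\ell^2$. This map is $C$-Lipschitz and satisfies $\|\mathbf b(z)\|_2\le1$. Let $S(\nu)=\|\int\mathbf b\,d\nu\|_2$, which is a function of $(\omega,\theta)$. Write $\mathbf b_k$ and $S_k$ for the values at $(\omega_k,\theta_k)$.

*Step 1: general position.* The absolute determinant of $n$ of the vectors $\bar\omega_k$ is the product of the distances of each from the span of its predecessors. Each distance is at most $t$ with probability at most $Ct$. Take $t=cK^{-n}$ with $c$ small, and use a union bound. With probability at least $3/4$, all these determinants have absolute value at least $c^nK^{-n^2}$.

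Rounding changes a determinant by at most $C/\Lambda$. If $A_n$ is large, Cramer's rule therefore gives
$$\#\{k:|\omega_k\cdot z|<2\}<n\qquad\text{whenever }\|z\|_\infty>\Lambda/K^2.\tag{9}$$

*Step 2: a local inequality.* We claim that, with probability at least $3/4$,
$$\mathbf ES(\nu)^2\le\frac CK\sum_{k=1}^KS_k(\nu)^2+C\,\frac{\log^3K}{K}\,\|\nu\|^2\tag{10}$$
for every $\nu$ supported in an axis-parallel cube of side $\Lambda$.

Translation by a vector in $\Lambda\mathbb Z^n$ only shifts the sequence $\mathbf b$, so we may assume that $\nu$ is supported in $[0,2\Lambda]^n$. We may also assume $\|\nu\|\le1$. Moving its mass to a $1/K$-net $\mathcal N$ of this cube changes $S$ and every $S_k$ by at most $C/K$. So it suffices to treat measures on $\mathcal N$, where $|\mathcal N|\le K^C$.

For each dyadic $\delta\in[1/K,1]$, put $p=\lceil8\delta^{-2}\log K\rceil$. Consider the at most $(3|\mathcal N|)^p$ averages $\nu'$ of $p$ measures, each of which is zero or a signed unit point mass in $\mathcal N$. A binomial variable $Y$ with mean $K\bar p$ satisfies $\mathbf Ee^{-Y}\le e^{-K\bar p/2}$, and hence $\mathbf P(K\bar p>2Y+2x)\le e^{-x}$. Take $x=Cp\log K$. With probability at least $3/4$, for all $\delta$ and all corresponding $\nu'$,
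$$\mathbf P(S(\nu')>2\delta)\le\frac2K\,\#\{k:S_k(\nu')>2\delta\}+\frac{Cp\log K}K.\tag{11}$$

The measure $\nu$ is a convex combination of zero and signed unit point masses. Let $\nu'$ be the average of $p$ independent draws from this combination. For fixed $(\omega,\theta)$, the variable $S(\nu-\nu')$ has mean at most $p^{-1/2}\le\delta/2$, and one draw changes it by at most $2/p$. By the bounded differences inequality, it exceeds $\delta$ with probability at most $e^{-p\delta^2/8}\le1/K$. Averaging (11) over $\nu'$ gives
$$\mathbf P(S(\nu)>3\delta)\le\frac2K\,\#\{k:S_k(\nu)>\delta\}+\frac{C\log^2K}{\delta^2K}.$$
Multiply by $\delta^2$ and sum over the $O(\log K)$ values of $\delta$. This proves (10), because for $0\le x\le1$,
$$x^2\le36K^{-2}+36\sum_\delta\delta^2\mathbf 1_{\{x>3\delta\}},\qquad\sum_\delta\delta^2\mathbf 1_{\{x>\delta\}}\le2x^2.$$

*Step 3: from cubes to the whole space.* Assume (9) and (10). Define
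$$\kappa(z,z')=\frac1K\sum_k\langle\mathbf b_k(z),\mathbf b_k(z')\rangle,\qquad\bar\kappa(z,z')=\mathbf E\,(B*B)(\bar\omega\cdot(z-z')).$$
For any kernel, write $\kappa[\nu]=\iint\kappa\,d\nu\,d\nu$. In particular, $\kappa[\nu]=K^{-1}\sum_kS_k(\nu)^2$.

The average of $\langle\mathbf b(z),\mathbf b(z')\rangle$ over $\theta$ is $(B*B)(\omega\cdot(z-z'))$. On a cube of side $\Lambda/K$, replacing $\omega$ by $\bar\omega$ changes this by at most $n/K$. So (10) shows that every measure $\nu_0$ on such a cube satisfies
$$\bar\kappa[\nu_0]\le C\kappa[\nu_0]+CK^{-1}\log^3K\,\|\nu_0\|^2.$$

Now let $\nu$ be as in the proposition. Apply this inequality to its restrictions to the cells of a grid of side $\Lambda/K$, sum over the cells, and average over all shifts of the grid. Two points share a cell with probability
$$H(z,z')=\prod_l\big(1-K|z_l-z_l'|/\Lambda\big)_+.$$
We obtain $(\bar\kappa H)[\nu]\le C(\kappa H)[\nu]+CK^{-1}\log^3K$.

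It remains to remove $H$. Put $\ell=\|z-z'\|_\infty$, so that $0\le1-H\le\min\{1,nK\ell/\Lambda\}$.

- Since $0\le\bar\kappa\le\mathbf P(|\bar\omega\cdot(z-z')|<2)\le2/\ell$, we have $0\le\bar\kappa(1-H)\le2n/K$.
- Since $0\le\kappa\le1$, and $\kappa\le n/K$ for $\ell>\Lambda/K^2$ by (9), we have $0\le\kappa(1-H)\le n/K$.

By hypothesis $\kappa[\nu]=0$. Hence $\bar\kappa[\nu]\le CK^{-1}\log^3K$.

*Step 4: Fourier transform.* The transform of $B*B$ is $(\sin\pi t/\pi t)^4$. Therefore
$$\bar\kappa[\nu]=2\int_{\mathbb R^n}|\hat\nu(\zeta)|^2\int_{\|\zeta\|_\infty}^\infty\Big(\frac{\sin\pi t}{\pi t}\Big)^4\frac{dt}{(2t)^n}\,d\zeta\ge c\int_{\mathbb R^n}\frac{|\hat\nu(\zeta)|^2}{(1+|\zeta|)^{n+3}}\,d\zeta.$$
Since $|\int F\,d\nu|\le\int|\hat F||\hat\nu|$, the Cauchy–Schwarz inequality gives (2). ∎

### C. Expressivity

**Lemma 1.** *For $W\ge W_0$, the construction of Section III-A is well defined and gives an $(L,C_0W)$-sketch.*

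**Proof.** At low and middle levels, $T_j\le2W^{2/3}\le v_j^{3/4}$ for large $W$. At middle levels, $k_j\le W\le m_j$. By Proposition 3, the total width of these levels is at most a constant times
$$\sum_{j\le J}(v_j+2^{jd})+\sum_{\text{middle }j}(v_j+k_j)\lesssim W.$$

At high levels $1\le R_j\le W^{L-2/3}$, so $WR_j^{-\beta}\ge W^{\beta/15}\ge W^{1/(15L)}$. Hence $r_j^I\ge16W^L\ge4T_j$, and Proposition 4 applies. Since $T_j/r_j\le W^{L-1}R_j^{\beta-1}$, the first $L-1$ layers have width $O(1+WR_j^{-(1-\beta)/(L-1)})$. The last layer has width $O(r_jK_j)=O(WR_j^{\alpha-\beta})$. There are $O(\log W)$ levels and $\alpha<\beta<1$, so both widths sum to $O(W)$. ∎

Let $V$ be this sketch. Let $\eta_j$ be the largest uniform distance on $\mathbb B$ from $\phi_c\circ\xi_{j,a}$ to $V$, over all bumps $\phi$, all $a$ and all $\|c\|_2\le1$. Put
$$\gamma_0=s_L-\frac d2=\frac1{2L-2/d},\qquad\gamma_1=\frac1{2L-1.05}.$$
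Then $\gamma_0<\gamma_1<\alpha/2$.

**Lemma 2.** *We have $\eta_j\lesssim1$ for all $j$, and*
$$\eta_j\lesssim\begin{cases}(j+1)^{4L}\,2^{j(2d+2)}\,W^{-2L}&\text{at low levels,}\\ (j-J)^2\,W^{-1/2}&\text{at middle levels,}\\ R_j^{-\gamma_1}&\text{at high levels.}\end{cases}$$

**Proof.** By the Hahn–Banach theorem, the distance from $f\in C(\mathbb B)$ to $V$ is the supremum of $\int f\,d\nu$ over the measures $\nu$ that annihilate $V$ and satisfy $\|\nu\|\le1$. Fix such a measure and put $u_q=\int\phi(\xi_{j,a}(x)-q)\,d\nu(x)$. We must bound $\|u\|_2$. The translates of $\phi$ have disjoint supports, so $\|u\|_2\le\|u\|_1\le\|\phi\|_\infty$.

At a low level, Proposition 3 gives $|\langle X,u\rangle|\lesssim T_j^2v_j^{-2(L-1)}w_j^{-2}$ for every mask. Orthogonality gives $\|u\|_2^2=m_j^{-1}\sum_X\langle X,u\rangle^2$, and the first bound follows.

At a middle level, $|\langle X,u\rangle|\lesssim T_j^2v_j^{-2}\lesssim W^{-2/3}\log^4W\lesssim W^{-1/2}$. Moreover, $\log(em_j/k_j)\lesssim j-J$. The second bound follows from (1).

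At a high level, the image of $\nu$ under $Z\circ\xi_{j,a}$ satisfies the hypothesis of Proposition 6, because the hats with $|i|>n_0r_j+2$ vanish on $[0,r_j]^{n_0}$. Propositions 4 and 6 give
$$|\langle c,u\rangle|\lesssim K_j^{-1/2}(\log K_j)^{3/2}\|c\|_2\lesssim R_j^{-\gamma_1}\|c\|_2.\qquad∎$$

The lower bounds use the standard count of linear pieces.

**Lemma 3.** *Let $V$ be any $(L,N)$-sketch.*

*(a) For $s>0$, there is $f\in U^s$ with $|f|\le M$ such that $\|f-g\|_{L^2(\mathbb B)}\gtrsim N^{-2L}$ for all $g\in V\cup\pi_MV$.*

*(b) For $s>d/2$, there are $f\in U^s$ with $|f|\le M$ and three points of $\mathbb B$ such that every $g\in V\cup\pi_MV$ satisfies $|f-g|\gtrsim N^{-L(s-d/2)}$ at one of them.*

**Proof.** On an interval where one layer is affine, each neuron of the next layer adds at most one knot. So every segment splits into at most $(N+1)^L$ intervals on which all members of $V$ are affine. Truncation at most triples the number of pieces of a given function.

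(a) Take $f=cx_1^2$ with $c$ small. On an interval of length $\ell$, the squared $L^2$ distance from $t^2$ to the affine functions is $\ell^5/180$. By convexity, the squared error is at least $c'N^{-4L}$ on every segment that crosses a fixed inscribed cube parallel to the first axis. Integrate over these segments.

(b) The central half of a diameter contains an interval of length $2h=\frac12(N+1)^{-L}$ on which all members of $V$ are affine. Let $x_0$ be its midpoint. Take $f=ch^{s-d/2}\varphi((x-x_0)/h)$ with $c$ small, where $\varphi$ is smooth, is supported in the open unit ball and has $\varphi(0)=1$. Then $f$ vanishes at both endpoints, while every $g\in V\cup\pi_MV$ is monotone on the interval. So the error at one of the three points is at least $f(x_0)/2$. ∎

**Proof of Theorem 1.** *Upper bounds.* We may assume $W\ge W_0$, so that $W\asymp N$. Since $U^s\subset U^{2dL}$ for $s>2dL$, we may also assume $s\le2dL$. Put $\gamma=s-d/2$.

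For $0<s<\varrho$, the level-$j$ coefficients of $f\in H^s(\mathbb R^d)$ in the orthonormal tensor wavelet basis have $\ell^2$ norm at most $C2^{-js}\|f\|_{H^s}$ [23], [24]. Group the translations by their residues modulo $P$. Every $f\in U^s$ then has an expansion on $\mathbb B$ of the form
$$f=\sum_{j\ge0}f_j,\qquad f_j=\sum_{e,a}\phi^e_{c_{j,e,a}}\circ\xi_{j,a},\qquad\|c_{j,e,a}\|_2\lesssim2^{-j\gamma}.$$
We have $\|f_j\|_{L^2}\lesssim2^{-js}$ and $\|f_j\|_\infty\lesssim2^{-j\gamma}$. The uniform distance from $f_j$ to $V$ is $O(2^{-j\gamma}\eta_j)$.

At low levels, $2^{j(2dL-s)}\le W^{2L-s/d}$. Also $2dL-5d/2-2\ge1$. Lemma 2 therefore gives, for every $0<s\le2dL$,
$$\sum_{j\le J}2^{-j\gamma}\eta_j\lesssim W^{-s/d}\sum_{j\ge0}(j+1)^{4L}\,2^{-j(2dL-5d/2-2)}\lesssim W^{-s/d}.$$
Together with $\sum_{j>J}2^{-js}\lesssim W^{-s/d}$, this proves the upper bound in (4).

Now let $\gamma>0$. The middle levels contribute at most
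$$CW^{-1/2}\sum_{j>J}(j-J)^2\,2^{-j\gamma}\lesssim W^{-1/2-\gamma/d}=W^{-s/d}.$$
At high levels, $1\le R_j\le W^{L-1/d}$. Since $(L-1/d)\gamma_0=1/2$ and $\gamma_0<\gamma_1$, these levels contribute at most
$$CW^{-L\gamma}\sum_jR_j^{\gamma-\gamma_0}R_j^{\gamma_0-\gamma_1}\lesssim W^{-L\gamma}\max\{1,\,W^{(L-1/d)\gamma-1/2}\}=\max\{W^{-L\gamma},\,W^{-s/d}\}.$$
The levels with $2^j>W^L$ contribute $O(W^{-L\gamma})$. This proves the upper bound in (3).

*Lower bounds.* Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$. For small $h$, place $m\asymp h^{-d}$ disjoint translates $\varphi_i$ of $\varphi(\cdot/h)$ in $\mathbb B$. Then
$$\Big\|\sum_ic_i\varphi_i\Big\|_{H^s}\lesssim h^{-s}\Big\|\sum_ic_i\varphi_i\Big\|_{L^2}\asymp h^{d/2-s}\|c\|_2.\tag{12}$$
This follows from disjointness for integer $s$, and from the interpolation inequality otherwise.

Choose $h\asymp N^{-1/d}$ with $m\ge N+2$. For any $(L,N)$-sketch $V$, some nonzero combination of the $\varphi_i$ is orthogonal to $V$. Hence $\operatorname{dist}_2(U^s,V)\gtrsim N^{-s/d}$. Lemma 3 and the inequality $\operatorname{dist}_\infty\gtrsim\operatorname{dist}_2$ give the remaining lower bounds. ∎

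### D. Generalization

We use two known results. The first is [12, Theorem 1], applied to the $N+1$ features of Algorithm 1. The second is [25, Theorem 7.1].

**Lemma 4.** *For every distribution with $|y|\le M$,*
$$\mathbf E\|f_{D,N}-f_\rho\|_\rho^2\le\inf_{g\in\mathcal H_{L,N}}\|g-f_\rho\|_\rho^2+\frac{8M^2(N+1)}{|D|+1}.$$

**Lemma 5.** *Let $|y|\le M$, and let $\mathcal F$ be a finite family of estimators built from $D_1$ and bounded by $M$. The member $\hat f$ with the least empirical risk on an independent sample $D_2$ satisfies*
$$\mathbf E\|\hat f-f_\rho\|_\rho^2\le2\,\mathbf E\min_{f\in\mathcal F}\|f-f_\rho\|_\rho^2+CM^2\,\frac{1+\log|\mathcal F|}{|D_2|}.$$

**Proof of Theorem 2.** In case (i), use $\|\cdot\|_\rho\le\|\cdot\|_\infty$ and (3). In case (ii), use $\|\cdot\|_\rho\lesssim\|\cdot\|_{L^2}$ and (4). In both cases Lemma 4 bounds the risk by $C(N^{-2s/d}+N/|D|)$. This is the upper bound in (5).

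The minimax lower bound is classical, and we recall the argument. Take $\rho_X$ uniform, $y\in\{\pm M\}$ and $f_\rho=ch^s\sum_i\varepsilon_i\varphi_i$, where $\varepsilon\in\{0,1\}^m$ and $h\asymp|D|^{-1/(2s+d)}$. For small $c$ we have $|f_\rho|\le M/2$, and (12) shows that these distributions belong to $\mathcal M$. Changing one $\varepsilon_i$ gives sample laws with Kullback–Leibler divergence at most $C|D|h^{2s+d}\le C$. By Assouad's lemma [26, Theorem 2.12], every estimator has worst-case risk at least
$$c'mh^{2s+d}\asymp|D|^{-2s/(2s+d)}.$$

For sharpness, take $y=f(x)$ with $f$ from Lemma 3. Let $\rho_X$ be uniform on $\mathbb B$ in case (a), and uniform on the three points in case (b). This gives the two stated lower bounds. Finally, $2L<s/d$ exactly when $s>2dL$, and $L(s-d/2)<s/d$ exactly when $s<s_L$. ∎

**Proof of Theorem 3.** One of the $O(\log|D|)$ candidate widths is within a factor of $2$ of $|D|^{d/(2s+d)}$. Theorem 2 and Lemma 5 bound the risk of $\hat f_D$ by
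$$C|D|^{-2s/(2s+d)}+C\,\frac{\log\log(e^e|D|)}{|D|}\lesssim|D|^{-2s/(2s+d)}.$$
The matching lower bound is the minimax bound proved above. ∎
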